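# Node Similarities under Random Projections: Optimal Dimensions for One Filter and for All Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tadić, Becker and Neville proved that a Gaussian projection to about $8\varepsilon^{-2}\ln n$ dimensions preserves every cosine similarity $\rho$ between rows of a fixed graph matrix, with error $\varepsilon(1-\rho^2)$. We lower the constant to the optimal value 4 and remove their restriction on $\varepsilon$. Our main result is that, on an undirected graph, one projection serves all polynomials of the transition matrix with nonnegative coefficients at once, up to an additional error $\eta$. For $\eta$ an inverse power of $\log n$, dimension $O(\varepsilon^{-2}\log n)$ covers all degrees up to $\exp\sqrt{\log n/\log\log n}$. Dimension $O(\varepsilon^{-2}\log^{3/2}n\,\sqrt{\log(1/\eta)})$ covers every degree. For small $\eta$ we prove matching lower bounds at each degree. In particular, no linear map can improve the exponent $3/2$.

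## 1 Introduction

*Random projections* (RP) turn the rows of an $n\times n$ graph matrix $P$ into short node embeddings $X=PR^\top$, where $R$ is a $q\times n$ Gaussian matrix. Write $\rho_{uv}=\cos(P_{u*},P_{v*})$. The main theorem of Tadić, Becker and Neville [1, Theorem 2.5] takes $P$ to be the adjacency matrix $A$ or the transition matrix $T$. It states that, with probability at least $1-\delta$,
$$|\cos(X_{u*},X_{v*})-\rho_{uv}|\le\varepsilon(1-\rho_{uv}^2)\quad\text{for all }u,v,\tag{1}$$
provided that $\varepsilon\le0.05$ and
$$q\ge\frac{2\ln[2n(n-1)(1+\varepsilon^2/4)/\delta]}{\ln\big[1+\frac{\varepsilon^2}{2(1+\varepsilon\sqrt2)}\big]}.\tag{2}$$

*In embedding algorithms*, $P$ is often not fixed in advance. FastRP [2], following [3], projects the powers of $T$ and only then tunes the weights with which they are combined. The final polynomial depends on $R$, so a guarantee for a fixed matrix does not apply to it.

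*The question studied here* has two parts:

1. Which dimension does (1) require for a fixed matrix?
2. Which dimension is required if the polynomial may be chosen after $R$ is drawn?

*Our contributions* are the following:

1. For a fixed matrix we roughly halve (2), allow every $\varepsilon>0$, and show that the new leading constant is optimal for Gaussian projections (Theorem 2.1).
2. We prove (1), with an additional error $\eta$, simultaneously for all polynomials in $T$ with nonnegative coefficients. The degree may be unbounded, and each node may use its own polynomial (Theorem 2.2).
3. For small $\eta$, we show that the dimension in Theorem 2.2 has the optimal order in $n$, $\varepsilon$, $\eta$ and the degree (Theorem 2.3).

*Related work* on angles under a random projection includes [4, 5], and [6] gives concentration bounds for the sample correlation coefficient. The optimal order of the Johnson–Lindenstrauss dimension for a finite set is determined in [7, 8]. These results concern finitely many vectors fixed beforehand. Our first theorem is a short consequence of classical facts [9, 10]; the main work lies in the other two.

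For all polynomials of degree at most $l$, a subspace embedding [11] uses $O(\varepsilon^{-2}(l+\log n))$ dimensions. The closest tool we know is the theorem of Beckermann and Townsend [12] that a Hermitian Krylov matrix with $l$ columns has numerical rank $O(\log l\,\log(1/\xi))$ at accuracy $\xi$. Node degrees and row norms can vary by powers of $n$, so a direct application needs $\xi=n^{-O(1)}$ and gives rank $O(\log l\,\log n)$. By using the nonnegativity of $T$, we replace this with $O(\log n+\log l\sqrt{\log n\,\log(1/\eta)})$. Our proof draws on Davies's method of exponential weights [13], analytic de-Poissonization [14], and Sağlam's work on near log-convexity of heat [15].

## 2 Random Projections in Graphs

| Symbol | Meaning |
|---|---|
| $G=(V,E)$, $n$ | undirected graph without isolated nodes, number of nodes |
| $A$, $d_u$, $D$ | adjacency matrix, degree of $u$, $\operatorname{diag}(d_u)$ |
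| $T$, $S$ | $D^{-1}A$ and $D^{-1/2}AD^{-1/2}$ |
| $W$, $L$ | any number $W\ge\max\{3,\sum_u d_u\}$, and $L=\ln W$ |
| $C$, $c$ | positive absolute constants that may change between uses |

As in [1], $A$ may have nonnegative integer entries. For a simple graph we can take $W=n^2$. Unless stated otherwise, $R$ has independent $\mathcal N(0,1/q)$ entries. Norms are Euclidean. A *filter* is a nonzero polynomial with nonnegative coefficients. Examples are single powers, truncated PageRank series and truncated heat kernels.

### 2.1 RP Cosine Similarity for a Fixed Matrix

**Theorem 2.1.** *Let $P$ be a fixed matrix with $n\ge2$ nonzero rows, and let $X=PR^\top$.*

*(a) Upper bound. For $\varepsilon>0$ and $\delta\in(0,1)$, (1) holds with probability at least $1-\delta$ if*
$$q\ge1+\frac{2\ln[n(n-1)/(2\delta)]}{\ln\big[1+\frac{\varepsilon^2}{1+2\varepsilon}\big]}.\tag{3}$$

*(b) Lower bound. If $P$ is the adjacency matrix of a perfect matching and $\varepsilon\in(0,1)$, then (1) has probability at most $4q(1-\varepsilon^2)^{-q/2}/(n(n-1))$.*

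*Proof.* (a) Parallel rows almost surely have no error. By Lemmas A.1 and A.2, any other pair violates (1) with probability at most $[1+\varepsilon^2/(1+2\varepsilon)]^{-(q-1)/2}$. Sum over the pairs.

(b) This is the usual second moment argument for coherence (compare [16]). The case $q=1$ is trivial. For $q\ge2$, the normalized embeddings are independent and uniform on the sphere. Each cosine has density $c_q(1-t^2)^{(q-3)/2}$ with $c_q\ge1/\pi$. A given pair therefore fails with probability
$$p_0\ge\frac2\pi\int_\varepsilon^1t(1-t^2)^{(q-3)/2}\,dt\ge\frac{(1-\varepsilon^2)^{q/2}}{2q}.$$
By rotation invariance the failures are pairwise independent. Chebyshev's inequality bounds the probability of no failure by $1/(\binom n2p_0)$. ∎

Thus the Gaussian threshold is $(4+o(1))\varepsilon^{-2}\ln n$ when $\delta$ is fixed and $\varepsilon\to0$ with $\varepsilon=n^{-o(1)}$. For the Wikipedia graph used in [1], with $n=2{,}983{,}494$ and $\varepsilon=\delta=0.05$, (2) asks for about 57,400 dimensions and (3) for about 28,300.

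### 2.2 RP Cosine Similarity for All Filters

Let $l\in\{1,2,\dots,\infty\}$ and $\eta\in[1/W,1/L]$. Consider all pairs $x=p(T)_{u*}^\top$ and $y=\tilde p(T)_{v*}^\top$, where $u,v\in V$ and $p,\tilde p$ are filters of degree at most $l$. We call $R$ *$(\varepsilon,\eta,l)$-faithful* if every such pair has $Rx,Ry\neq0$ and
$$|\cos(Rx,Ry)-\cos(x,y)|\le\varepsilon\big(1-\cos^2(x,y)\big)+\eta.\tag{4}$$
Define
$$\Lambda=\min\{\ln(1+l/L),\,L\},\qquad q_*=L+\Lambda\sqrt{L\ln(1/\eta)}.$$

**Theorem 2.2.** *For every undirected graph and all $\varepsilon,\delta\in(0,1)$, if*
$$q\ge C\varepsilon^{-2}\big(q_*+\ln(1/\delta)\big),$$
*then $R$ is $(\varepsilon,\eta,l)$-faithful with probability at least $1-\delta$.*

*Remark.* We have $q_*=O(L)$ whenever $\ln l\le\sqrt{L/\ln(1/\eta)}$. On a simple graph, all these filters together then cost the same order of dimension as the single matrix in (2). For $l=\infty$, we have $q_*\asymp L^{3/2}\sqrt{\ln(1/\eta)}$.

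*Proof.* If $W$ is below an absolute constant, apply Fact A.3 to $\mathbb R^n$ and use Lemma A.1. So assume that $W$ is large.

Write $\mu_{u,k}=(T^\top)^ke_u$. These are probability vectors, so $\|\mu_{u,k}\|\ge W^{-1/2}$. Proposition B.1 with $\lambda=3\ln(1/\eta)$ gives subspaces $U_u$ of dimension at most $Cq_*=O(L^2)$. For $k\le l$, the component $r_{u,k}$ of $\mu_{u,k}$ orthogonal to $U_u$ has norm at most $\eta^3\|\mu_{u,k}\|$. If $k>W^5$, its norm is at most $\eta^3/W$.

By Fact A.3 and a union bound over $W^{O(1)}$ subspaces, the following hold together with probability at least $1-\delta$:

- On each $U_u+U_v$, the singular values of $R$ lie in $[1-\varepsilon/4,1+\varepsilon/4]$.
- For all $u$ and all $k\le\min\{l,W^5\}$, we have $\|Re_u\|\le2$ and $\|Rr_{u,k}\|\le2\|r_{u,k}\|$.

For $k>W^5$, the bound on the columns gives $\|Rr_{u,k}\|\le2\sqrt n\,\|r_{u,k}\|$. Hence $\|Rr_{u,k}\|\le2\eta^3\|\mu_{u,k}\|$ for every $k\le l$.

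Let $x=\sum_k\alpha_k\mu_{u,k}$ with $\alpha_k\ge0$, and let $\bar x$ be its projection onto $U_u$. Lemma A.4 gives $\sum_k\alpha_k\|\mu_{u,k}\|\le CL\|x\|$. Since $\eta\le1/L$ and $W$ is large,
$$\|x-\bar x\|\le\frac{\eta}{100}\|x\|,\qquad\|Rx-R\bar x\|\le\frac{\eta}{50}\|x\|,\qquad\|R\bar x\|\ge0.7\|x\|.$$
In particular, $Rx\ne0$. The same holds for $y$ and its projection $\bar y$ onto $U_v$.

Since $(1+\varepsilon/4)^2/(1-\varepsilon/4)^2\le1+2\varepsilon$, Lemma A.1 gives
$$|\cos(R\bar x,R\bar y)-\cos(\bar x,\bar y)|\le\varepsilon\big(1-\cos^2(\bar x,\bar y)\big).$$
Now use $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|b\|$. Removing the bars changes the projected cosine by at most $0.12\eta$, the original cosine by at most $0.04\eta$, and the right side by at most $0.08\eta$. This proves (4). ∎

### 2.3 Limits of Uniform Guarantees

**Theorem 2.3.** *Let $n\ge C$, $\varepsilon\in(0,1/6]$, $1/n\le\eta\le(\varepsilon/\ln n)^C$ and $l\in\{1,2,\dots,\infty\}$. Define $q_*$ with $W=n^2$. There is a simple graph on at most $n$ nodes for which the following hold.*

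*(a) Arbitrary linear maps. No matrix with $q\le cq_*$ rows is $(\varepsilon,\eta,l)$-faithful, even if it is chosen with knowledge of the graph.*

*(b) Gaussian maps. If $q\le c\varepsilon^{-2}q_*$, then $R$ is $(\varepsilon,\eta,l)$-faithful with probability at most $1/2$.*

*Both claims remain true if (4) is required only for $p=\tilde p$.*

The proof is in Appendix C. The graph sends the walk into about $\Lambda$ Ehrenfest urns that run at different speeds. Each urn contributes about $\sqrt{L\ln(1/\eta)}$ independent directions.

Two simple examples explain the form of Theorem 2.2.

*(i) The term $\eta$ cannot be dropped.* Let $u$ be an endpoint of a path, and let $q\le l<n$. The vectors $\mu_{u,0},\dots,\mu_{u,l}$ are independent, and $R$ annihilates some nonzero combination of them. Write its coefficient vector as a difference of two positive vectors that are not proportional. This gives two nonparallel rows with the same embedding, which violates (4) for $\eta=0$ and $\varepsilon\le1/2$.

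*(ii) The graph must be undirected.* On a directed cycle, every nonzero nonnegative vector is a row of some $p(T)$. If $q<n$, split a kernel vector of $R$ into its positive and negative parts. Either an embedding vanishes, or two orthogonal rows receive the same embedding.

## 3 Application to Ranking

For a filter $p$, put $P=p(T)$ and $X=PR^\top$. Let $\mathrm{rel}_{wu}=\cos(P_{w*},P_{u*})$ and $\mathrm{rel}^R_{wu}=\cos(X_{w*},X_{u*})$. An ordering $u_1,u_2,\dots$ of the nodes has gain $\sum_{i\le K}\mathrm{rel}_{wu_i}/\log(i+1)$. Following [1], we write $\mathrm{DCG}_w@K$ for the gain of the ordering by $\mathrm{rel}$, and $\mathrm{DCG}^R_w@K$ for that of the ordering by $\mathrm{rel}^R$.

**Corollary 3.1.** *Under the assumptions of Theorem 2.2, with probability at least $1-\delta$, the following hold for all nodes and all filters of degree at most $l$, including filters tuned on the embeddings.*

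*(a) If $\mathrm{rel}_{wu}-\mathrm{rel}_{wv}>\varepsilon(2-\mathrm{rel}_{wu}^2-\mathrm{rel}_{wv}^2)+2\eta$, then $\mathrm{rel}^R_{wu}>\mathrm{rel}^R_{wv}$.*

*(b) For every $K\le n$, $\;\mathrm{DCG}^R_w@K\ge\mathrm{DCG}_w@K-2(\varepsilon+\eta)\sum_{i\le K}1/\log(i+1)$.*

*Proof.* For (a), apply (4) to both pairs. For (b), every relevance moves by at most $\varepsilon+\eta$, and so does the $i$-th largest relevance. The true relevance of the node placed $i$-th is therefore at most $2(\varepsilon+\eta)$ below the true $i$-th largest. ∎

## 4 Conclusion

For a fixed matrix, the guarantee of [1] needs about half the dimension previously required. On undirected graphs it also survives arbitrary tuning of nonnegative walk weights, up to the error $\eta$. In the range of Theorem 2.3, the Gaussian dimension needed for this is of order exactly $\varepsilon^{-2}q_*$. We have not optimized the constants in Theorems 2.2 and 2.3, and the factor $\varepsilon^{-2}$ in the lower bound is proved only for Gaussian maps.

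# Appendix

- Part A collects facts about cosines and projections that do not involve graphs.
- Part B constructs the subspaces used in Theorem 2.2.
- Part C proves Theorem 2.3.

## A Cosine Similarity under Linear Maps

The first lemma is a form of Wielandt's inequality [9]. The second is the null distribution of Mauchly's statistic [10].

**Lemma A.1.** *If a linear map $R$ has condition number $\kappa<\infty$ on the span of nonzero vectors $x,y$, and $\rho=\cos(x,y)$, then*
$$|\cos(Rx,Ry)-\rho|\le\tfrac12(\kappa^2-1)(1-\rho^2).$$

*Proof.* We may assume $|\rho|<1$. By the singular value decomposition and scaling, we may take $R=\operatorname{diag}(\kappa,1)$. Let $\varphi_1(s),\varphi_2(s)$ be the polar angles of the images of $x,y$ under $\operatorname{diag}(e^s,1)$. Then $\varphi_i'=-\frac12\sin2\varphi_i$. So $\rho(s)=\cos(\varphi_1-\varphi_2)$ satisfies $\rho'=(1-\rho^2)\cos(\varphi_1+\varphi_2)$, and $\operatorname{artanh}\rho(s)$ changes by at most $\ln\kappa$ on $[0,\ln\kappa]$. The addition formula for $\tanh$ gives
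$$\cos(Rx,Ry)-\rho=\frac{\tau(1-\rho^2)}{1+\tau\rho}\quad\text{with}\quad|\tau|\le\frac{\kappa^2-1}{\kappa^2+1}.$$
Finally, $|\tau|/(1-|\tau|)\le(\kappa^2-1)/2$. ∎

**Lemma A.2.** *For $q\ge2$, the condition number $\kappa$ of a $q\times2$ Gaussian matrix satisfies*
$$\mathbb P(\kappa^2>1+2\varepsilon)=\Big[1+\frac{\varepsilon^2}{1+2\varepsilon}\Big]^{-(q-1)/2}.$$

*Proof.* For standard normal entries, the Gram matrix $\Sigma$ has Wishart density proportional to $(\det\Sigma)^{(q-3)/2}e^{-\operatorname{tr}\Sigma/2}$. Write $\Sigma=t\begin{pmatrix}1+a&b\\b&1-a\end{pmatrix}$ and $\varrho^2=a^2+b^2$. Then $(a,b)$ has density proportional to $(1-\varrho^2)^{(q-3)/2}$ on the unit disc. Hence $\mathbb P(\varrho>\tau)=(1-\tau^2)^{(q-1)/2}$. Since $\kappa^2=(1+\varrho)/(1-\varrho)$, take $\tau=\varepsilon/(1+\varepsilon)$. ∎

**Fact A.3** ([17, Theorem II.13]). *Fix a subspace of dimension $m\le q$. With probability at least $1-2e^{-t^2/2}$, all singular values of $R$ on it are within $(\sqrt m+t)/\sqrt q$ of $1$.*

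**Lemma A.4.** *If finitely many entrywise nonnegative vectors $x_k$ satisfy $\operatorname{dist}(x_k,U)\le\|x_k\|/2$ for a subspace $U$, then*
$$\sum_k\|x_k\|\le2\sqrt{\dim U}\,\Big\|\sum_kx_k\Big\|.$$

*Proof.* Discard zero vectors. Put $\Sigma=\sum_kx_kx_k^\top/\|x_k\|$, and let $\Pi$ project onto $U$. Each $\cos(x_j,x_k)$ lies in $[0,1]$, so it is at least its own square. Therefore
$$\Big\|\sum_kx_k\Big\|^2\ge\|\Sigma\|_F^2\ge\frac{(\operatorname{tr}\Pi\Sigma)^2}{\dim U}\ge\frac{\big(\frac34\sum_k\|x_k\|\big)^2}{\dim U}.\qquad∎$$

## B Walk Distributions Lie near a Small Subspace

**Proposition B.1.** *Let $W$ exceed an absolute constant, and let $1\le\lambda\le3L$. Fix $u\in V$ and put $\mu_k=(T^\top)^ke_u$. There is a subspace $U$ of dimension at most $C(L+\Lambda\sqrt{L\lambda})$ such that*
$$\operatorname{dist}(\mu_k,U)\le e^{-\lambda}\|\mu_k\|\quad\text{for all }k\le l.$$
*For $k>W^5$, the distance is at most $e^{-\lambda}/W$.*

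We first approximate the continuous-time walk at complex times near the real axis. Cauchy's formula then recovers the discrete walk.

### B.I Comparing different times

The following lemma is proved by a weighted energy estimate in the style of Davies [13].

**Lemma B.2.** *Let $K$ be symmetric and entrywise nonnegative, and let $a,b$ be nonnegative unit vectors. For $r>0$ and $|\theta|<\pi/2$,*
$$\big|b^\top e^{re^{i\theta}K}a\big|\le\big(b^\top e^{rK}a\big)^{\cos\theta}.$$

*Proof.* By continuity we may assume that $a$ and $b$ are strictly positive. Put $\gamma=\cos\theta$ and $m=b^\top e^{rK}a$. For $0\le s\le r$, define
$$g=e^{sK}a,\quad h=e^{(r-s)K}b,\quad f=e^{se^{i\theta}K}a,\quad w_x=(h_x/g_x)^\gamma,\quad\mathcal E(s)=\sum_xw_x|f_x|^2.$$
Differentiating gives
$$\mathcal E'=\sum_{x,y}K_{xy}w_x\Big[2\operatorname{Re}(e^{i\theta}\bar f_xf_y)-\gamma|f_x|^2\Big(\frac{h_y}{h_x}+\frac{g_y}{g_x}\Big)\Big].$$
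The terms with $x=y$ vanish. For $x\ne y$, we combine the terms $(x,y)$ and $(y,x)$ and omit the common factor $K_{xy}$. Write $F_x=\sqrt{w_x}\,|f_x|$ and $e^{2\alpha}=h_xg_y/(g_xh_y)$.

By the arithmetic–geometric mean inequality, the two subtracted terms sum to at least
$$2\gamma F_xF_y\sqrt{2+e^{2\alpha}+e^{-2\alpha}}=4\gamma F_xF_y\cosh\alpha.$$
The other two terms sum to
$$2\operatorname{Re}\big[\bar f_xf_y(e^{i\theta}w_x+e^{-i\theta}w_y)\big]\le4F_xF_y\,|\cosh(\gamma\alpha+i\theta)|.$$
Since $\gamma\le1$,
$$|\cosh(\gamma\alpha+i\theta)|^2=\sinh^2(\gamma\alpha)+\gamma^2\le\gamma^2\cosh^2\alpha.$$
Hence $\mathcal E'\le0$.

Hölder's inequality gives $\mathcal E(0)=\sum_x(a_x^2)^{1-\gamma}(a_xh_x(0))^\gamma\le m^\gamma$. In the same way, $\sum_xb_x^2/w_x(r)\le m^\gamma$. By Cauchy–Schwarz,
$$|b^\top f(r)|^2\le\mathcal E(r)\sum_x\frac{b_x^2}{w_x(r)}\le m^{2\gamma}.\qquad∎$$

We also use Sağlam's inequality [15, Theorem 1.3]: for $K,a,b$ as above and positive integers $j\le k$ of the same parity,
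$$b^\top K^ja\le(b^\top K^ka)^{j/k}.\tag{5}$$

Even and odd steps are treated separately. Let $\xi_0$ be $\mu_0$ or $\mu_1$, and set
$$\xi_k=(T^\top)^{2k}\xi_0=D^{1/2}S^{2k}D^{-1/2}\xi_0,\qquad y(z)=e^{-z}\sum_{k\ge0}\frac{z^k}{k!}\xi_k,\qquad\phi(\tau)=\ln\|y(e^\tau)\|.$$
Each $\xi_k$, and $y(t)$ for $t\ge0$, is a probability vector. Their norms therefore lie in $[e^{-L/2},1]$.

**Lemma B.3.**

*(a) $\|y(re^{i\theta})\|\le e^{L(1-\cos\theta)}\|y(r)\|$ for $r>0$ and $|\theta|\le\pi/2$.*

*(b) $\phi''\ge-L$ and $|\phi'|\le L$ on $\mathbb R$.*

*(c) $\|y(k)\|\le2e^{7L\sqrt{L/k}}\|\xi_k\|$ for integers $k\ge16L$.*

*Proof.* (a) Let $a$ be the unit vector along $D^{-1/2}\xi_0$, and put $c_v=\sqrt{d_v}\,\|D^{-1/2}\xi_0\|$. Then $\sum_vc_v^2\le W$ and $y_v(z)=c_ve^{-z}e_v^\top e^{zS^2}a$. With $\gamma=\cos\theta>0$, Lemma B.2 gives $|y_v(re^{i\theta})|\le c_v^{1-\gamma}y_v(r)^\gamma$. By Hölder's inequality,
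$$\|y(re^{i\theta})\|\le W^{(1-\gamma)/2}\|y(r)\|^\gamma\le W^{1-\gamma}\|y(r)\|.$$
The case $|\theta|=\pi/2$ follows by continuity.

(b) The function $\ln\|y(e^{\tau+i\theta})\|$ is smooth and subharmonic near $\theta=0$. By (a), its second derivative in $\theta$ at $\theta=0$ is at most $L$. Hence $\phi''\ge-L$. It follows that $\pm\phi'(\tau)\le\phi(\tau\pm1)-\phi(\tau)+L/2\le L$.

(c) Repeating the proof of (a) with (5) in place of Lemma B.2 gives $\|\xi_j\|\le e^{L(1-j/k)}\|\xi_k\|$ for $1\le j\le k$. For $j=0$ this follows from the norm bounds.

Let $t=k-2\sqrt{Lk}\ge k/2$, and let $Y$ be Poisson with mean $t$. Then $\mathbb P(Y>k)\le e^{-(k-t)^2/(2k)}=e^{-2L}\le\|\xi_k\|$. Also
$$\mathbb Ee^{L(1-Y/k)}=e^{L+t(e^{-L/k}-1)}\le e^{L(1-t/k)+L^2/(2k)}\le e^{3L\sqrt{L/k}}.$$
Thus $\|y(t)\|\le\mathbb E\|\xi_Y\|\le2e^{3L\sqrt{L/k}}\|\xi_k\|$. By (b), $\phi(\ln k)-\phi(\ln t)\le L(k-t)/t\le4L\sqrt{L/k}$. ∎

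### B.II One time scale

The distance from a complex vector to a real subspace means the distance to its complexification.

**Lemma B.4.** *Let $s\in\mathbb R$, $1\le\lambda\le4L$ and $h=\frac18\sqrt{\lambda/L}$. There is a subspace $U\subseteq\mathbb R^n$ of dimension at most $C\sqrt{L\lambda}$ such that*
$$\operatorname{dist}\big(y(e^{\tau+i\theta}),U\big)\le e^{-\lambda}\|y(e^\tau)\|\quad\text{for }\tau\in[s,s+1],\ |\theta|\le h.$$

*Proof.* For $0\le j\le\lfloor1/h\rfloor$, put $\tau_j=s+jh$ and
$$\Delta_j=\phi'(\tau_j+4h)-\phi'(\tau_j-4h)+8Lh.$$
By Lemma B.3(b), $\Delta_j\ge0$. The sum telescopes, leaving at most 16 values of $\phi'$, so $\sum_j\Delta_j\le26L$.

Let $\ell_j(\zeta)=\phi(\tau_j)+\phi'(\tau_j)(\zeta-\tau_j)$. Convexity of $\phi(\tau)+L\tau^2/2$ gives
$$-8Lh^2\le\phi(\tau)-\ell_j(\tau)\le4h\Delta_j\quad\text{for }|\tau-\tau_j|\le4h.\tag{6}$$
The function $f_j(\zeta)=e^{-\ell_j(\zeta)}y(e^\zeta)$ is entire, and its Taylor coefficients at $\tau_j$ are real vectors. Since $4h\le1$, Lemma B.3(a) and (6) give $\|f_j\|\le e^{4h\Delta_j+8Lh^2}$ on the disc $|\zeta-\tau_j|\le4h$.

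Let $U_j$ be the span of the first $N_j$ Taylor coefficients. For $\zeta=\tau+i\theta$ with $|\zeta-\tau_j|\le2h$, Cauchy's estimates and the lower bound in (6) yield
$$\operatorname{dist}(y(e^\zeta),U_j)\le2^{1-N_j}e^{4h\Delta_j+16Lh^2}\|y(e^\tau)\|.$$
As $16Lh^2=\lambda/4$, some $N_j\le C(\lambda+h\Delta_j)$ makes the factor at most $e^{-\lambda}$. The discs of radius $2h$ cover the required rectangle. The sum of the $U_j$ has dimension at most $C(\lambda/h+hL)\le C\sqrt{L\lambda}$. ∎

### B.III Proof of Proposition B.1

We construct a subspace for each choice of $\xi_0$ and add the two. Put $k_0=1280L$.

*Short times.* Include every $\xi_k$ with $k\le k_0$. This uses $O(L)$ dimensions.

*Intermediate times.* For each integer $s\ge0$ with $k_0e^s\le\min\{l,W^5\}$, apply Lemma B.4 to the interval starting at $\ln k_0+s$, with precision
$$\lambda_s=\lambda+4+\tfrac15Le^{-s/2}\le4L.$$
Include the resulting subspace. There are $O(\Lambda)$ such values of $s$, so the total dimension is at most
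$$C\sum_s\big(\sqrt{L\lambda}+Le^{-s/4}\big)\le C\big(\Lambda\sqrt{L\lambda}+L\big).$$

Let $k\in[k_0e^s,k_0e^{s+1}]$ be an integer, and put $h=\frac18\sqrt{\lambda_s/L}$. Apply Cauchy's formula to $e^zy(z)$ on the circle $|z|=k$. Since $k!\le e\,k^{k+1/2}e^{-k}$,
$$\operatorname{dist}(\xi_k,U)\le\sqrt k\int_{-\pi}^{\pi}e^{-k(1-\cos\theta)}\operatorname{dist}\big(y(ke^{i\theta}),U\big)\,d\theta.$$
We split the integral into three ranges and use $1-\cos\theta\ge\theta^2/5$.

- For $|\theta|\le h$, Lemma B.4 bounds the contribution by $\sqrt{5\pi}\,e^{-\lambda_s}\|y(k)\|$.
- For $h<|\theta|\le\pi/2$, Lemma B.3(a) bounds the integrand by $e^{-k\theta^2/10}\|y(k)\|$. The contribution is at most $\sqrt{20\pi}\,e^{-kh^2/20}\|y(k)\|$, and $kh^2/20\ge\lambda_s$.
- For $|\theta|>\pi/2$, put $z=ke^{i\theta}$. Since $S^2$ is positive semidefinite, $\|e^zy(z)\|=\|D^{1/2}e^{zS^2}D^{-1/2}\xi_0\|\le\sqrt W$. The contribution is at most $\pi\sqrt{kW}\,e^{-k}\le e^{-\lambda_s}\|y(k)\|$.

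Together with Lemma B.3(c), these give
$$\operatorname{dist}(\xi_k,U)\le13e^{-\lambda_s}\|y(k)\|\le26e^{-\lambda_s+7L\sqrt{L/k}}\|\xi_k\|\le e^{-\lambda}\|\xi_k\|.$$

*Long times.* The matrix $S^2$ is the normalized adjacency matrix of the weighted graph $AD^{-1}A$. That graph has degrees $d_v$, and its nonzero weights are at least $1/W$. Take an eigenfunction $f$ of its transition matrix, with eigenvalue different from 1 and $\max|f|=1$. It changes sign on the component where the maximum is attained. Cauchy–Schwarz along a path shows that its Dirichlet energy is at least $1/(nW)$, while $\sum_vd_vf_v^2\le W$.

So the spectrum of $S^2$ lies in $[0,1-W^{-3}]\cup\{1\}$. The limit $\xi_\infty=\lim_j\xi_j$ exists, and $\|\xi_j-\xi_\infty\|\le\sqrt W\,e^{-j/W^3}$. Include $\xi_\infty$ in $U$. For $k>W^5$ and large $W$,
$$\operatorname{dist}(\mu_k,U)\le\sqrt W\,e^{-W^2/3}\le e^{-\lambda}/W\le e^{-\lambda}\|\mu_k\|.\qquad∎$$

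## C Proof of the Lower Bound

Throughout, $n$ is large and the exponent $C$ in Theorem 2.3 is at least 1000. The hypothesis on $\eta$ implies $\varepsilon\ge n^{-1/C}$ and $\eta\le\varepsilon$. Let $N$ be the largest multiple of 8 not exceeding $(\ln n)/11$.

Suppose first that $l<24N$ or $\Lambda\sqrt{L\ln(1/\eta)}\le L$. Then $q_*=O(\ln n)$. Take a perfect matching on $2\lfloor n/2\rfloor$ nodes and the filter $p(x)=x$. A faithful map produces at least $n-1$ unit vectors with pairwise cosines at most $1/2$. A volume comparison gives $n-1\le3^q$, which proves (a). Part (b) follows from Theorem 2.1(b) with $2\varepsilon$ in place of $\varepsilon$.

In the remaining case, put
$$B=\min\{N,\lfloor\log_8(l/(3N))\rfloor\},\qquad\lambda=\min\{\tfrac16\ln(1/\eta),\,N/128\},\qquad\beta=e^{-2\lambda}.$$
The hypotheses give
$$B\sqrt{N\lambda}\ge cq_*,\qquad\lambda\ge16\ln N,\qquad\eta\le\beta^3,\qquad\beta\le\varepsilon/N^4.\tag{7}$$

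### C.I Urns at different speeds

Define a Markov chain $K$ on $H=\{1,\dots,B\}\times\{0,\dots,N\}$. From $(b,j)$ it moves to $(b,j+1)$ with probability $8^{-b}(N-j)/N$ and to $(b,j-1)$ with probability $8^{-b}j/N$. Otherwise it stays.

Let $\nu$ be uniform on the states $(b,0)$, and put $\nu_t=\nu e^{-t(I-K)}$. In continuous time, branch $b$ counts the ones among $N$ independent bits, each flipping at rate $8^{-b}/N$. Hence
$$\nu_t(b,j)=\frac1B\binom Nj\pi_b(t)^j(1-\pi_b(t))^{N-j},\qquad\pi_b(t)=\tfrac12\big(1-e^{-2t8^{-b}/N}\big).$$

Set $s=\lceil4\sqrt{N/\lambda}\rceil$ and $m_1=\lfloor N/(8s)\rfloor+1$, so that $\sqrt{N\lambda}/40\le m_1\le N$. For $0\le a<m_1$, put $j_a=N/8+as\in[N/8,N/4]$. Define $t_{b,a}$ by $\pi_b(t_{b,a})=j_a/N$. There are at most $N^2$ of these times, and they lie in $[N,N8^B/2]$. List them as $(t_i)$, and let $\Phi$ be the matrix with columns $\nu_{t_i}$.

**Lemma C.1.** *There is a subspace $F$ of dimension $m\ge B\sqrt{N\lambda}/80$ such that $\|\Phi\omega\|\ge e^{-\lambda}\|\omega\|$ for all $\omega\in F$.*

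*Proof.* Keep only the rows $(b,j_a)$ of $B\Phi$. The resulting square matrix has $B$ diagonal blocks, each equal to
$$J_{aa'}=\binom N{j_a}(j_{a'}/N)^{j_a}(1-j_{a'}/N)^{N-j_a}.$$
At time $t_{b,a}$ we have $\pi_{b'}\le1/16$ for $b'>b$, and $\pi_{b'}\ge3/8$ for $b'<b$. By Hoeffding's inequality, every entry outside the diagonal blocks is at most $e^{-N/128}\le e^{-\lambda}$. That part of the matrix has operator norm at most $N^2e^{-\lambda}$.

Up to row and column factors, $J$ is a Vandermonde matrix in $x_a=(j_a/(N-j_a))^s$. This gives
$$\det J=\prod_aJ_{aa}\prod_{a<a'}(1-x_a/x_{a'}).$$
We have $J_{aa}\ge1/(N+1)$, because $j_a$ is the mode of that binomial distribution. Also $x_a/x_{a'}\le(j_a/j_{a'})^s\le e^{-(a'-a)s^2/N}$. For $\kappa>0$,
$$-\sum_{r\ge1}\ln(1-e^{-r\kappa})\le-\int_0^\infty\ln(1-e^{-t\kappa})\,dt=\frac{\pi^2}{6\kappa}.$$
Taking $\kappa=s^2/N\ge16/\lambda$, we obtain $\det J\ge\big(e^{-\lambda/8}/(N+1)\big)^{m_1}$.

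All singular values of $J$ are at most $N$. If more than half of them were below $e^{-\lambda/2}$, we would have $\det J<(Ne^{-\lambda/2})^{m_1/2}$. This contradicts the previous bound, since $\lambda\ge16\ln N$. By Weyl's inequality, $\Phi$ therefore has at least $Bm_1/2$ singular values of size at least
$$(e^{-\lambda/2}-N^2e^{-\lambda})/N\ge e^{-\lambda}.$$
Let $F$ be the span of the corresponding right singular vectors. ∎

### C.II The graph and the filters

Put $d(b,j)=N8^{4N}\binom Nj$ and $M=N8^{4N}2^N$. The numbers $d(h)K(h,h')$ are integers, are symmetric in $h,h'$, and are at most $M$.

For each $h\in H$, take two cells $V_{h,0}$ and $V_{h,1}$ of $M$ nodes each. For all $h,h'$, join $V_{h,0}$ to $V_{h',1}$ by a simple bipartite graph that is regular of degree $d(h)K(h,h')$. Add two nodes $u_0,u_1$, and join $u_\sigma$ to every node of every cell $V_{(b,0),\sigma}$. The result is a simple graph on $2MB(N+1)+2\le e^{10N}\le n$ nodes. Every walk distribution started at $u_0$ or $u_1$ is constant on cells. The space $\mathcal C$ of such vectors has dimension at most $3N^2$.

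Let $k_1=2N8^B$. For $\|\omega\|_\infty\le1$, define
$$p_\omega(x)=2\sqrt M\sum_i\sum_{k=0}^{k_1}\big(1+(-1)^k\omega_i\big)e^{-t_i}\frac{t_i^k}{k!}\,x^{k+1}.$$
This is a filter of degree at most $k_1+1\le l$.

Identify $(f_0,f_1)\in\mathbb R^H\times\mathbb R^H$ with the vector that equals $f_\sigma(h)/\sqrt M$ on $V_{h,\sigma}$ and vanishes at $u_0,u_1$. This identification is an isometry. Put
$$Z=(\Phi\mathbf 1,\Phi\mathbf 1),\qquad w(\omega)=(\Phi\omega,-\Phi\omega).$$
Then $Z\perp w(\omega)$ and $1/N\le\|Z\|\le\sqrt2N^2$.

**Lemma C.2.** *For $\sigma\in\{0,1\}$,*
$$p_\omega(T)_{u_\sigma*}^\top=Z+(-1)^\sigma w(\omega)+r_\sigma,\qquad r_\sigma\in\mathcal C,\quad\|r_\sigma\|\le\beta^2\|Z\|.$$

*Proof.* Consider the walk from $u_\sigma$ that ignores the edges to $u_0,u_1$ after its first step. After $k+1$ steps it lies on side $\sigma+k\bmod2$, is uniform within cells, and has law $\nu K^k$ on $H$. It can be coupled to agree with the true walk for all $k\le k_1$, except with probability $k_1/(N8^{4N})\le2\cdot8^{-3N}$. Even after multiplication by $\sqrt M$, this error is $O(e^{-N})$.

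For the modified walk, extending each Poisson sum to infinity costs $O(e^{-N})$, because $k_1\ge4t_i\ge4N$. Twice the even part and twice the odd part of the full sum are $\nu_{t_i}\pm\nu e^{-t_i(I+K)}$. The matrix $K-I/2$ is nonnegative with row sums $1/2$, so
$$\|\nu e^{-t_i(I+K)}\|_1\le e^{-3t_i/2}e^{t_i/2}\le e^{-N}.$$
Summing over $i$ gives $\|r_\sigma\|\le CN^2e^{-N}$. This is at most $\beta^2\|Z\|$, since $\beta^2\ge e^{-N/32}$. ∎

### C.III Proof of Theorem 2.3

We use an elementary expansion. Suppose that $\|w\|\le\gamma\|Z\|$ and $\|r_0\|,\|r_1\|\le\gamma^2\|Z\|$, where $\gamma\le1/4$. Let $\Pi_Z$ project onto $Z^\perp$. The normalization of $Z\pm w+r_\sigma$ is $(Z\pm\Pi_Zw)/\|Z\|+O(\gamma^2)$. Hence
$$1-\cos(Z+w+r_0,\,Z-w+r_1)=\frac{2\|\Pi_Zw\|^2}{\|Z\|^2}+O(\gamma^3).\tag{8}$$

Call $\omega\in F$ *normalized* if $\|w(\omega)\|=\beta\|Z\|$. By Lemma C.1, such an $\omega$ has $\|\omega\|\le N^2e^{-\lambda}\le1$, so $p_\omega$ is a filter. Let $\rho(\omega)$ and $\hat\rho(\omega)$ be the true and projected cosine similarities of $u_0,u_1$ under $p_\omega$. By (8) and Lemma C.2,
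$$1-\rho(0)=O(\beta^3),\qquad1-\rho(\omega)=2\beta^2+O(\beta^3)\quad\text{for normalized }\omega.$$
If (4) holds whenever $p=\tilde p$, then by (7)
$$|\hat\rho(\omega)-\rho(\omega)|\le2\varepsilon(1-\rho(\omega))+\beta^3.\tag{9}$$

*(a)* Let $R$ be any matrix with $2q<m$. The pair of embeddings of $u_0,u_1$ is an affine function of $\omega$ with values in $\mathbb R^{2q}$. So some normalized $\omega$ gives the same pair as $\omega=0$. By (9), we have $1-\hat\rho(0)=O(\beta^3)$ and $1-\hat\rho(\omega)\ge\beta^2$, although these two numbers are equal. This is impossible for large $n$. Hence $q\ge m/2\ge cq_*$.

*(b)* By (a) we may assume $q\ge m/2$, and $m\to\infty$ as $n\to\infty$. By Fact A.3, with probability $1-o(1)$ we have $\|RZ\|\ge\|Z\|/2$, and $R$ has norm at most $N$ on $\mathcal C$. On this event, (8) applies to the projected vectors with $\gamma=2N\beta$. For normalized $\omega$ it gives
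$$1-\hat\rho(\omega)=\frac{2\|\Pi_{RZ}Rw(\omega)\|^2}{\|RZ\|^2}+O(N^3\beta^3).$$
Put $\kappa=\|RZ\|^2/\|Z\|^2$. Since $N^3\beta\le\varepsilon/N$, inequality (9) and homogeneity force
$$(1-3\varepsilon)\kappa\|w\|^2\le\|\Pi_{RZ}Rw\|^2\le(1+3\varepsilon)\kappa\|w\|^2\quad\text{for all }w\in w(F).\tag{10}$$

Take an orthonormal basis $w_1,\dots,w_m$ of $w(F)$, and set $g_i=\sqrt q\,\Pi_{RZ}Rw_i$. Because $w(F)\perp Z$, the $g_i$ are, given $RZ$, independent standard normal vectors in a space of dimension $q-1$. By (10), their Gram matrix is $q\kappa(I+E)$ with $\|E\|\le3\varepsilon\le1/2$. Its first row then satisfies
$$\sum_{i=2}^m\frac{\langle g_1,g_i\rangle^2}{\|g_1\|^2}\le36\varepsilon^2\|g_1\|^2.$$
The left side has law $\chi^2_{m-1}$, and $\|g_1\|^2$ has law $\chi^2_{q-1}$. With probability $1-o(1)$, the left side is at least $m/2$ and the right side is at most $72\varepsilon^2q$. So for $q<m/(144\varepsilon^2)$, the guarantee holds with probability $o(1)$. Since $m\ge cq_*$ by (7) and Lemma C.1, this proves (b). ∎
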